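\documentclass[3p,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cm}{\C_{-}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Nit}{N_{\rm iter}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{Convergence of the Discrete WaveHoltz Iteration Without Diagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The WaveHoltz iteration solves the Helmholtz equation by filtering solutions of the wave equation. The error estimate of Rotem, Runborg and Appel\"o requires exact time integration and a diagonalizable matrix, and it contains the condition number of the eigenvectors. We remove both requirements and replace the condition number by an explicit function of the eigenvalues, multiplied by the matrix size and the stability constant. The estimate holds in any norm and for one-step methods with at least five steps per period. It assumes that the scheme grows at most at a small fraction of the frequency and that the iteration matrix has spectral radius below one. For energy stable schemes the matrix size drops out, and a lower bound determines the iteration count of any slowly converging iteration within a factor that tends to two with the tolerance tending to zero. For a semi-discrete finite difference impedance problem in one dimension we find the first two terms of the iteration count at high frequency.
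\end{abstract}
\end{frontmatter}

\section{Introduction}

Time-harmonic waves in acoustics, electromagnetics and seismology are governed by the Helmholtz equation
\[
\nabla\cdot(c^2(x)\nabla\hat u)+\omega^2\hat u=f(x).
\]
At high frequency its discretizations are large and indefinite, and iterative methods designed for coercive problems perform poorly \cite{EG}. One remedy is to work in the time domain. Controllability methods \cite{BGP} search for a periodic solution of the wave equation by minimization. The WaveHoltz method of Appel\"o, Garcia and Runborg \cite{AGR} finds it by repeatedly filtering the solution over one period.

Most analyses of WaveHoltz use a basis of eigenfunctions. Energy conserving problems are treated in \cite{AGR}, and one dimensional impedance problems in \cite{GAR}. Fully discrete schemes with real eigenvalues and a complete set of eigenvectors are analyzed in \cite{ABHS}, and their deflation is studied in \cite{AHP}. For constant coefficients in the whole space, Runborg and Backman \cite{RB} use the Fourier transform to obtain algebraic convergence in weighted norms.

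The closest earlier result is the main theorem of Rotem, Runborg and Appel\"o \cite{RRA}. Suppose that the spatial discretization is a diagonalizable matrix $A=R\Lambda R^{-1}$ whose eigenvalues have non-positive real parts and differ from $\pm i\omega$. With exact time integration, $n$ iterations then multiply the error by at most
\begin{equation}\label{eq:old}
\kappa(R)\,\max\{1-\varepsilon,\,1-\delta_0\}^n .
\end{equation}
Here $\kappa(R)$ is the condition number of $R$, $\varepsilon$ is a parabolic distance from the spectrum of $A/\omega$ to $\pm i$, and $\delta_0$ is universal. For defective matrices, such as those of upwind schemes, the constant is left unspecified. Four tasks are posed in \cite{RRA}: an analysis that avoids diagonalization, tighter bounds, discrete time stepping, and Krylov acceleration.

This paper addresses all four. For a stable scheme with exact time integration, or with a one-step method taking at least five steps per period, Theorem~\ref{thm:main} bounds the error in any norm using only the eigenvalues, the stability constant and the matrix size. No energy estimate is needed. Eigenvalues slightly inside the right half-plane are allowed, provided that the iteration matrix has spectral radius below one. For energy stable schemes the bound does not involve the matrix size and is accompanied by a lower bound. When convergence is slow, the two determine the iteration count within a factor that tends to two for small tolerances. A GMRES estimate for these schemes follows from the same argument. Finally, Theorem~\ref{thm:cutoff} shows that the one dimensional finite difference example of \cite{RRA} needs $(4/\pi+o(1))\omega$ iterations in the worst case as $\omega\to\infty$ and $\omega h\to0$, and it identifies the dependence on the tolerance.

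Our tools are classical. We use the characteristic function and functional model of a dissipative operator \cite{SF}, Sarason's interpolation theorem \cite{Sar}, and Carleson's idea \cite{Car} of integrating along a contour where an inner function is bounded below. Blaschke products were used to bound functions of matrices in \cite{DS,Nik,Vit}, and convergence of Markov chains in \cite{SRW}. Applied directly to the WaveHoltz matrix, such bounds pay for each of its eigenvalues, including those that the filter damps at once. We work with the wave operator instead, and evaluate its Blaschke product only where the filter is close to one in modulus. For related resolvent criteria for semigroup decay, see \cite{Wei}.

Section~\ref{sec:helm} defines the iterations. Section~\ref{sec:theory} states and proves the convergence estimates, and Section~\ref{sec:example} treats the finite difference example.

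\section{The Discrete Helmholtz Equation}\label{sec:helm}

As in \cite{RRA}, we write the discrete Helmholtz equation and the associated wave equation in first order form,
\begin{equation}\label{eq:helm}
(A-i\omega)\hat w^\star=F,\qquad w_t=Aw-Fe^{i\omega t},\qquad A\in\C^{m\times m}.
\end{equation}
The number of time steps per period is denoted by $N$, and $N=\infty$ stands for exact time integration. We write $\Cm=\{z:\Re z\le0\}$. A prime on a sum halves its first and last terms.

\subsection{The Semi-Discrete WaveHoltz Iteration}

For $N=\infty$ the iteration is $\hat w^{(n+1)}=\Pi\hat w^{(n)}$, where
\[
\Pi\hat w=\frac2T\int_0^T\Big(\cos\omega t-\frac14\Big)w(t)\,dt,\qquad T=\frac{2\pi}{\omega},
\]
and $w$ solves the wave equation with $w(0)=\hat w$. The vector $\hat w^\star$ is a fixed point, and the linear part of $\Pi$ is
\[
\Sw=\hat\beta(A/\omega),\qquad
\hat\beta(z)=\frac1\pi\int_0^{2\pi}\Big(\cos s-\frac14\Big)e^{zs}\,ds .
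\]

\subsection{The Fully Discrete WaveHoltz Iteration}

For an integer $N\ge5$ put
\[
\theta=\frac{2\pi}{N},\qquad \nu=\tan\frac\pi N,\qquad a_N=\frac{1-\nu^2}{4},\qquad
\zeta(z)=\frac{1+\nu z}{1-\nu z}.
\]
Consider any time stepping scheme of the form
\[
w^{k+1}=Qw^k-e^{ik\theta}F_N,\qquad w^0=\hat w .
\]
Every Runge--Kutta discretization of the wave equation in \eqref{eq:helm} has this form. The filter and its linear part are
\[
\Pi\hat w=\frac2N\sideset{}{'}\sum_{k=0}^N(\cos k\theta-a_N)\,w^k,\qquad
\Sw=P(Q),\qquad P(\zeta)=\frac2N\sideset{}{'}\sum_{k=0}^N(\cos k\theta-a_N)\,\zeta^k .
\]
The adjusted weight $a_N$ is taken from \cite{ABHS}. Since $P(e^{i\theta})=1$, a solution of $(Q-e^{i\theta})\hat w^\star=F_N$ is a fixed point. For finite $N$ this equation defines $\hat w^\star$, which in general carries a time discretization error. There is no such error for the trapezoidal rule with adjusted step and forcing,
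\[
Q=\zeta(A/\omega),\qquad F_N=\frac{\nu}{\omega}(1+e^{i\theta})(I-\nu A/\omega)^{-1}F,
\]
because the equation then reduces to \eqref{eq:helm}.

For every $N$ we have $\hat w^{(n)}-\hat w^\star=\Sw^n(\hat w^{(0)}-\hat w^\star)$. Thus $\|\Sw^n\|$ is the largest relative error after $n$ iterations.

\section{Convergence Theory for the Discrete Iteration}\label{sec:theory}

Fix any norm on $\C^m$, and let $\delta\in(0,1)$ be the universal constant of Lemma~\ref{lem:filter}. We make two assumptions.
\begin{enumerate}[label=(\textbf{B\arabic*})]
\item\label{B1} (Stability.) There are $M\ge1$ and $\sigma\in[0,\delta]$ such that
\[
\|e^{tA}\|\le Me^{\sigma\omega t}\ \ (t\ge0)\quad\text{if }N=\infty,\qquad
\|Q^k\|\le Me^{\sigma\theta k}\ \ (k\ge0)\quad\text{if }N<\infty .
\]
In the second case, $-e^{\sigma\theta}$ is not an eigenvalue of $Q$.
\item\label{B2} (Non-resonance.) The spectral radius $\rho$ of $\Sw$ is less than one.
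\end{enumerate}
The last condition in \ref{B1} excludes only finitely many values of $\sigma$. Assumption \ref{B2} is necessary for convergence from every initial guess, and it implies that $\hat w^\star$ exists and is unique. We call a scheme \emph{energy stable} if the norm comes from an inner product and \ref{B1} holds with $M=1$ and $\sigma=0$.

To treat all $N$ together, define
\[
\begin{aligned}
B&=A/\omega-\sigma, & \beta(z)&=\hat\beta(z+\sigma), && N=\infty,\\
B&=\nu^{-1}(Q-e^{\sigma\theta})(Q+e^{\sigma\theta})^{-1},\quad & \beta(z)&=P\big(e^{\sigma\theta}\zeta(z)\big),\quad && N<\infty .
\end{aligned}
\]
Then $\Sw=\beta(B)$. The eigenvalues $z_1,\dots,z_m$ of $B$, repeated with algebraic multiplicity, lie in $\Cm$, and $\rho=\max_j|\beta(z_j)|$. For an energy stable scheme $B+B^*\le0$.

For $\rho<r<1$ the compact set
\[
G_r=\{z\in\Cm:|\beta(z)|\ge r\}
\]
contains no $z_j$. The quantity that replaces $\kappa(R)$ is
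\begin{equation}\label{eq:KK}
\KK(r)=\max_{z\in G_r}\frac1{|\Theta(z)|},\qquad \Theta(z)=\prod_{j=1}^m\frac{z-z_j}{z+\bar z_j}.
\end{equation}
It depends on the scheme only through its eigenvalues. For energy stable schemes we also use its matrix counterpart,
\[
K(r)=\max_{z\in G_r}\|V(z)\|,\qquad V(z)=(B+\bar z)(B-z)^{-1}.
\]

\begin{theorem}\label{thm:main}
Let $N\in\{5,6,\dots,\infty\}$ and assume \ref{B1} and \ref{B2}. Let $\rho<r<1$ and $r\ge1-\delta$. The following statements hold for all $n\ge0$.
\begin{enumerate}[label=(\roman*)]
\item In any norm, and whether or not the scheme is diagonalizable,
\begin{equation}\label{eq:any}
\|\hat w^{(n)}-\hat w^\star\|\le5\pi mM\,\KK(r)\,r^n\,\|\hat w^{(0)}-\hat w^\star\| .
\end{equation}
\item If the scheme is energy stable and $q\ge1$ is an upper bound for the rank of $B+B^*$, then
\begin{equation}\label{eq:two}
r^n-\frac1{K(r)}\le\|\Sw^n\|\le5K(r)\,r^n,\qquad \KK(r)^{1/q}\le K(r)\le\KK(r).
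\end{equation}
\item If $\sigma=0$, there is an energy stable scheme with the same $N$ and the same eigenvalues for which $K=\KK$.
\end{enumerate}
\end{theorem}

Several comments are in order.
\begin{itemize}
\item Let $\sigma=0$. By Lemma~\ref{lem:filter}, \ref{B2} just says that $z_j\ne\pm i$ for all $j$. With the parabolic distance $d$ of that lemma and $\varepsilon=\min_jd(z_j)$, we have
\[
1-\rho=\ell_N\varepsilon+O(\varepsilon^{3/2}),\qquad \ell_N=\pi\,\frac{\sin\theta}{\theta},\quad \ell_\infty=\pi,
\]
uniformly in $N$. For $N=\infty$ this expansion is implicit in \cite{RRA}.

\item The hypotheses behind \eqref{eq:old} imply \ref{B1} and \ref{B2} with $\sigma=0$ and $M\le\kappa(R)$. Conversely, \ref{B1} allows a Lax--Richtmyer bound $Me^{at}$ with a fixed $a>0$ as soon as $\omega\ge a/\delta$.

\item For an energy stable diagonalizable scheme, $V(z)=I+2\Re z\,(B-z)^{-1}$. Lemma~\ref{lem:filter} gives $|\Re z|\le C(1-r)$ and $|z-z_j|\ge(r-\rho)/C$ on $G_r$. Hence, with another universal $C$,
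\[
K(r)\le1+C\kappa(R)\,\frac{1-r}{r-\rho}.
\]
For small $\varepsilon$, the choice $r=(1+\rho)/2$ recovers \eqref{eq:old} in the energy norm, up to a universal factor. The constant $\KK$ may exceed $\kappa(R)$ for a particular matrix. By (iii), it describes the worst energy stable matrix with the given spectrum.

\item Explicit methods are covered. If $A+A^*\le0$ and $\Delta t\|A\|$ is small enough, the classical fourth order Runge--Kutta method satisfies $\|Q^2\|\le1$ \cite{SS}. It is then energy stable in the equivalent norm $(\|w\|^2+\|Qw\|^2)^{1/2}$.
\end{itemize}

Let $\Nit(\tau)$ be the least $n$ such that $\|\Sw^k\|\le\tau$ for all $k\ge n$.

\begin{corollary}\label{cor:iter}
Let $0<\tau<1/2$. Under the assumptions of Theorem~\ref{thm:main},
\[
\Nit(\tau)\le\left\lceil\frac{\log(5\pi mM\KK(r)/\tau)}{|\log r|}\right\rceil .
\]
For an energy stable scheme put $r_\tau=\inf\{r\in[1-\delta,1):r>\rho,\ K(r)\le1/\tau\}$. Then $r_\tau<1$ and
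\begin{equation}\label{eq:count}
\frac{|\log\tau|-\log2}{|\log r_\tau|}\le\Nit(\tau)\le\left\lceil\frac{2|\log\tau|+\log5}{|\log r_\tau|}\right\rceil ,
\end{equation}
where the lower bound requires slow convergence, in the sense that $r_\tau>1-\delta$. If $r_\tau$ is defined with $\KK$ in place of $K$, the same statements hold for the largest $\Nit(\tau)$ among all energy stable schemes with the given eigenvalues.
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:any}. In the energy stable case $K$ is non-increasing. As $r\to1$ the set $G_r$ shrinks to $\{\pm i\}$, where $V$ is unitary by Lemma~\ref{lem:diss}. Hence $K(r)\to1$ and $r_\tau<1$. Letting $r\downarrow r_\tau$ in \eqref{eq:two} gives $\|\Sw^n\|\le5\tau^{-1}r_\tau^n$, and the upper bound follows.

If $1-\delta\le r<r_\tau$, then either $r\le\rho$ or $K(r)>1/\tau$. In both cases $\|\Sw^n\|\ge r^n-\tau$. Letting $r\uparrow r_\tau$, we see that $\|\Sw^n\|\le\tau$ forces $r_\tau^n\le2\tau$. The last assertion follows from $K\le\KK$ and part (iii).
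\end{proof}

At the tolerance $\tau=10^{-8}$ used in \cite{RRA}, the two fractions in \eqref{eq:count} differ by a factor less than $2.2$, for every frequency, mesh and time step. To see how the individual eigenvalues contribute, we write \eqref{eq:KK} as
\begin{equation}\label{eq:logK}
\log\KK(r)=\max_{z\in G_r}\ \frac12\sum_{j=1}^m\log\left(1+\frac{4\,|\Re z|\,|\Re z_j|}{|z-z_j|^2}\right).
\end{equation}

\subsubsection*{Dirichlet/Neumann Boundary Conditions}
If $\sigma=0$ and all $z_j$ are imaginary, every term in \eqref{eq:logK} vanishes and $\KK=1$. In any norm in which the scheme is stable, the error factor is then at most $5\pi mM\max\{\rho,1-\delta\}^n$.

\subsubsection*{Impedance Boundary Conditions}
The rank of $B+B^*$ counts the degrees of freedom through which energy is lost. It equals one in the example of Section~\ref{sec:example}, which has a single impedance endpoint. For such schemes $K=\KK$, and \eqref{eq:count} estimates the actual iteration count from the eigenvalues alone.

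The theorem also handles the defective outflow example singled out in \cite{RRA},
\[
\frac{dw_j}{dt}+\frac{w_j-w_{j-1}}h=0,\qquad 1\le j\le m=1/h,\qquad w_0=0 .
\]
This scheme is energy stable in the Euclidean norm, and $z_j=-m/\omega$ for all $j$. Take $r=1-1/\omega$ with $\omega$ large. Lemma~\ref{lem:filter} gives $|\Re z|\le1/(2\omega)$ on $G_r$, so that $\rho<r$ and
\[
\KK(r)\le\Big(\frac{2m+1}{2m-1}\Big)^m\le3,\qquad \|\Sw^n\|\le15\,(1-1/\omega)^n
\]
for every $h$.

\subsubsection*{Extension to GMRES}
With Krylov acceleration the parabolic distance is replaced by the Euclidean one.

\begin{corollary}\label{cor:gmres}
Let the scheme be energy stable, with $N\in\{5,6,\dots,\infty\}$. Suppose that $0<\gamma<1$ and that the set $G=\{z\in\Cm:\min_\pm|z\pm i|\le\gamma\}$ contains no $z_j$. Apply GMRES, in the energy inner product, to $(I-\Sw)\hat w=\Pi0$. Its relative residual after $n$ steps is at most
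\[
14\,e^{-c'\gamma n}\max_G\|V\|\le14\,e^{-c'\gamma n}\max_G|\Theta|^{-1},
\]
where $c'>0$ is universal.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:filter}, $|\beta|\le1$ and $|1-\beta|\ge c\gamma$ on $\Cm\setminus G$. Put $k=\lceil2e/(c\gamma)\rceil$ and
\[
p(\mu)=\left(\frac{1-\mu^k}{k(1-\mu)}\right)^{\lfloor n/k\rfloor}.
\]
This polynomial has degree at most $n$ and $p(1)=1$, so the relative residual is at most $\|p(\Sw)\|$. Since $|p\circ\beta|\le e^{1-n/k}$ on $\Cm\setminus G$, the claim follows from Lemma~\ref{lem:diss}(a) and (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The proof uses the three lemmas of Section~\ref{sec:lemmas}, with $f=\beta^n$. By Lemma~\ref{lem:filter}, $G_r$ is the union of two disjoint compact convex sets. By definition, $|f|\le r^n$ on $\Cm\setminus G_r$.

Consider first an energy stable scheme. Lemma~\ref{lem:diss}(a) gives $1\le\KK^{1/q}\le K\le\KK$. Part (b) of that lemma gives
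\[
\|\Sw^n\|\le(1+4K(r))\,r^n\le5K(r)\,r^n .
\]
Since $\sigma=0$, we have $|f|\le1$ on $\Cm$. Part (c), applied at a point of $G_r$ where $\|V\|$ is largest, gives the lower bound in \eqref{eq:two}. This proves (ii).

For a general scheme, introduce the lower triangular matrix $B_0$ with
\begin{equation}\label{eq:model}
(B_0)_{jj}=z_j,\qquad (B_0)_{jk}=-2\sqrt{x_jx_k}\quad(j>k),\qquad x_j=-\Re z_j .
\end{equation}
The entries of $B_0+B_0^*$ are $-2\sqrt{x_jx_k}$, so this matrix is negative semi-definite and has rank at most one. Lemma~\ref{lem:comp}, followed by Lemma~\ref{lem:diss}(a) and (b) for $B_0$, yields
\[
\|\Sw^n\|\le\pi mM\,\|f(B_0)\|_2\le5\pi mM\,\KK(r)\,r^n .
\]
This proves (i). For (iii), take $A=\omega B_0$ if $N=\infty$ and $Q=\zeta(B_0)$ otherwise. This scheme is energy stable in the Euclidean norm, with $q=1$. \qed

\subsection{Supporting Lemmas}\label{sec:lemmas}

The first lemma describes the filter uniformly in $N$ and $\sigma$. Its first estimate extends the expansion in \cite[Lemma 2]{RRA}.

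\begin{lemma}\label{lem:filter}
There are universal constants $0<\delta<c<1<C$ such that the following holds for all $N\in\{5,6,\dots,\infty\}$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le\sigma\le\delta$ and $1-\delta\le r<1$, then $G_r$ is the union of two disjoint compact convex sets.
\item Let $\sigma=0$. Then $\beta(\pm i)=1$. There is $\alpha_N\in[c,C]$ such that, for $z\in\Cm$ and $d=d(z)=|\Re z|+\alpha_N(|\Im z|-1)^2$,
\begin{gather*}
\big|\,1-|\beta(z)|-\ell_Nd\,\big|\le Cd^{3/2},\qquad 1-|\beta(z)|\ge c\min\{1,d\},\\
|1-\beta(z)|\ge c\min\{1,|z-i|,|z+i|\},\qquad |\beta'(z)|\le C .
\end{gather*}
Moreover, $\alpha_\infty=\alpha:=(2\pi^2-3)/(12\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\sigma=0$ until the last step.

\emph{Closed form.} Let $N<\infty$. We have $\sum'_{0\le k\le N}\mu^k=\frac12(\mu^N-1)\frac{\mu+1}{\mu-1}$. For $\mu=\zeta(z)$ the last fraction equals $1/(\nu z)$, and for $\mu=\zeta(z)e^{\pm i\theta}$ it equals $(1\pm i\nu^2z)/(\nu(z\pm i))$. Therefore
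\begin{equation}\label{eq:closed}
\beta(z)=\frac{\zeta(z)^N-1}{4N\nu}\cdot\frac{(3+5\nu^2)z^2-(1-\nu^2)}{z(z^2+1)} .
\end{equation}
For $N=\infty$ the same formula holds with $\nu$, $N\nu$, $\zeta^N$ replaced by $0$, $\pi$, $e^{2\pi z}$. Since $\nu<1$ and $N\nu\ge\pi$, we see that $\beta\to0$ at infinity in $\Cm$, uniformly in $N$.

The weights of the filter have total mass at most $5/2$. For finite $N$ this gives $|\beta'|\le\frac52N\cdot2\nu$ on $\Cm$, and for $N=\infty$ it gives $|\beta'|\le5\pi$. Thus $\beta'$ is uniformly bounded.

\emph{The imaginary axis.} Let $N<\infty$ and $v=\nu^{-1}\tan(\pi y/N)$, so that $\zeta(iv)=e^{i\theta y}$. Then $P(e^{i\theta y})=e^{i\pi(y-1)}g(y)$, where $g$ is the real even function
\begin{align*}
g(y)&=\chi(y-1)+\chi(y+1)+2a_N\chi(y),\qquad \chi(y)=\frac{\sin\pi y}{N\tan(\pi y/N)},\\
&=-\sin(\pi y)\,\frac{(3+5\nu^2)v^2+1-\nu^2}{2N\nu\,v(v^2-1)} .
\end{align*}
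The first expression gives $g(0)=2a_N\in(0,\frac12)$, $g(1)=1$, $g(2)=0$ and
\[
g'(1)=\frac\pi N\Big(\cot\theta-\frac{2a_N}{\nu}\Big)=0 .
\]

We now count critical points, with multiplicity. The function $e^{i\pi y}g'(y)$ is a non-zero polynomial of degree at most $N$ in $e^{i\theta y}$. Hence $g'$ has at most $N$ zeros in $(-2,N-2]$. By the second expression, $g$ has $N-2$ zeros in $[2,N-2]$: the $N-3$ integers, and one more at $N/2$. Rolle's theorem gives $N-3$ zeros of $g'$ in this interval. The zeros $0$ and $\pm1$ of $g'$ are therefore simple, and there are no others in $(-2,2)$. It follows that $g$ increases on $[0,1]$, decreases on $[1,2]$, and satisfies $g''(1)<0$.

For $2\le y\le N/2$ we have $v\ge2$, and so
\[
|g(y)|\le\frac{8v^2+1}{2\pi v(v^2-1)}\le\frac{33}{12\pi}<1 .
\]
The monotonicity and this bound pass to the limit $N=\infty$. There $v=y$, the function $g$ is analytic and non-constant, and direct computation gives $g''(1)=\frac12-\frac{\pi^2}3=-2\pi\alpha$. By the maximum principle, $|\beta|<1$ on $\Cm\setminus\{\pm i\}$ for every $N$.

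\emph{Behaviour near $i$.} Put $u(x,v)=\log|\beta(x+iv)|$. At $v=1$ we have $dy/dv=\ell_N/\pi$. The Cauchy--Riemann equations then give, at $(0,1)$,
\[
u=0,\qquad u_x=\ell_N,\qquad u_v=0,\qquad u_{vv}=(\ell_N/\pi)^2g''(1)=:-2\ell_N\alpha_N<0 .
\]
The parameters $(1/N,\sigma)$ range over the compact set $\{\frac15,\frac16,\dots,0\}\times[0,1]$. The function $\beta$ depends continuously on them, locally uniformly in $\Re z<1$, because the sums defining $P$ are Riemann sums for $\hat\beta$. Hence $\ell_N$ and $\alpha_N$ are bounded above and away from zero, and Taylor's formula gives $u=-\ell_Nd+O(d^{3/2})$ in $\Cm$ near $i$, uniformly in $N$.

By the same compactness, we can choose a closed disc $U$ about $i$, of radius less than $1/2$, and a number $\delta_1>0$ with two properties. For $\sigma=0$ and $z\in U\cap\Cm$,
\[
1-|\beta(z)|\ge\tfrac12\ell_Nd,\qquad |1-\beta(z)|\ge\tfrac12\ell_N|z-i| .
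\]
For $0\le\sigma\le\delta_1$, we have on all of $U$
\begin{equation}\label{eq:curv}
\beta\ne0,\qquad u_x>0,\qquad u_{xx}u_v^2-2u_{xv}u_xu_v+u_{vv}u_x^2<0 .
\end{equation}
Since $\beta(\bar z)=\overline{\beta(z)}$, the corresponding statements hold on the mirror image $U'$ of $U$. Compactness and the uniform decay at infinity give $\delta_2>0$ such that $|\beta|\le1-\delta_2$ on $\Cm\setminus(U\cup U')$ for $\sigma=0$ and all $N$. This proves (b).

\emph{Convexity.} Passing from $\sigma=0$ to $\sigma>0$ changes $\beta$ by at most $\frac52(e^{2\pi\sigma}-1)$ on $\Cm$. Choose $\delta<\min\{c,\delta_1\}$ with $\delta+\frac52(e^{2\pi\delta}-1)<\delta_2$. Then $G_r\subset U\cup U'$ under the assumptions of (a). By \eqref{eq:curv}, the restriction of $u$ to a line segment in $U$ has negative second derivative at each of its critical points. Its minimum is therefore attained at an endpoint. Thus $G_r\cap U$ is convex, and so is its mirror image $G_r\cap U'$.
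\end{proof}

In the next two lemmas, $f$ is analytic in a neighborhood of $\Cm$ and bounded on $\Cm$. We use two classical inequalities.

Von Neumann's inequality \cite{SF} states that $\|f(B)\|\le\sup_{\Cm}|f|$ if $B+B^*\le0$. Its disc form states that $\|k(X)\|\le\max_{|\mu|\le\|X\|}|k(\mu)|$ if $k$ is analytic near that disc.

Gabriel's inequality \cite{Gab} states that if $\psi$ is analytic on and inside a circle, then the integral of $|\psi|^2$ over a closed convex curve inside the circle is at most twice its integral over the circle. Apply this to the circles $|z+L|=L+\eta$, and let first $L\to\infty$ and then $\eta\downarrow0$. We obtain
\begin{equation}\label{eq:gab}
\int_{\partial G}|\psi|^2\,|dz|\le2\int_\R|\psi(iy)|^2\,dy
\end{equation}
for every compact convex $G\subset\Cm$ and every rational $\psi$ that vanishes at infinity and has no poles in $\Cm$.

\begin{lemma}\label{lem:diss}
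Let the norm come from an inner product, and let $B+B^*\le0$ have rank at most $q$, where $q\ge1$. Let $z\in\Cm$ not be an eigenvalue of $B$.
\begin{enumerate}[label=(\alph*)]
\item $1\le|\Theta(z)|^{-1/q}\le\|V(z)\|\le|\Theta(z)|^{-1}$, and $V(z)$ is unitary if $\Re z=0$.
\item If $G$ is the union of two disjoint compact convex subsets of $\Cm$ and contains no eigenvalue of $B$, then
\[
\|f(B)\|\le\Big(1+4\max_G\|V\|\Big)\sup_{\Cm\setminus G}|f| .
\]
\item If $|f|\le1$ on $\Cm$, then $\|f(B)\|\ge|f(z)|-1/\|V(z)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $D=(-B-B^*)^{1/2}$ and $Y=(z-B)^{-1}$.

(a) We have $(B+\bar z)(B^*+z)-(B-z)(B^*-\bar z)=2|\Re z|D^2$, and hence
\begin{equation}\label{eq:VV}
VV^*=I+2|\Re z|\,(YD)(YD)^* .
\end{equation}
All singular values of $V$ are therefore at least one, and at most $q$ of them exceed one. Their product is $|\det V|=|\Theta(z)|^{-1}$. This proves (a).

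(b) Replacing $B$ by $B-\eta$ and letting $\eta\downarrow0$, we may assume that all eigenvalues have negative real part. Then $Y_*(z)=(z+B^*)^{-1}$ has no poles in $\Cm$. The resolvent identity reads $Y-Y_*=-Y_*D^2Y=-YD^2Y_*$. Substituting one form in the other gives
\begin{equation}\label{eq:split}
Y=Y_*-Y_*D\,\Phi\,DY_*,\qquad \Phi(z)=I-DY(z)D .
\end{equation}
From $Y+Y^*=Y^*(2\Re z+D^2)Y$ we get $\Phi^*\Phi=I+2|\Re z|\,(YD)^*(YD)$. Comparison with \eqref{eq:VV} shows that $\|\Phi(z)\|=\|V(z)\|$.

Insert \eqref{eq:split} in the Cauchy integral for $f(B)$ over a large half-disc. The term $fY_*$ is analytic and contributes nothing, and the other term is $O(|z|^{-2})$. Thus, for unit vectors $w$ and $w'$,
\[
\langle f(B)w,w'\rangle=-\frac1{2\pi i}\int_{i\R}f\,\psi_2\Phi\psi_1\,dz,\qquad
\psi_1=DY_*w,\quad \psi_2=(w')^*Y_*D .
\]
By Plancherel's theorem,
\[
\frac1{2\pi}\int_\R\|\psi_1(iy)\|^2dy=\int_0^\infty\|De^{sB^*}w\|^2ds
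=-\int_0^\infty\frac d{ds}\|e^{sB^*}w\|^2ds=1 .
\]
The same identity holds for $\psi_2$, with $B$ in place of $B^*$.

The integrand is analytic on $G$, so we may subtract its integrals around the two convex pieces. (A piece without interior can be discarded.) The portions of $i\R$ that border $G$ cancel, and on the remaining contour $|f|\le\sup_{\Cm\setminus G}|f|$. On the axis $\|\Phi\|=1$, and on $\partial G$ we have $\|\Phi\|\le\max_G\|V\|$. By the Cauchy--Schwarz inequality, the axis contributes at most $\sup_{\Cm\setminus G}|f|$. By \eqref{eq:gab}, applied to the components of $\psi_1$ and $\psi_2$, each convex curve contributes at most $2\max_G\|V\|$ times this amount. This proves (b).

(c) Put $a=f(z)$ and $W=\|f(B)\|$. We may assume that $\Re z<0$, that $f$ is not constant, and that $W<|a|$, since otherwise there is nothing to prove. Then $|a|<1$, and the Schwarz lemma gives
\[
\frac{f(\mu)-a}{1-\bar af(\mu)}=k(\mu)\,\frac{\mu-z}{\mu+\bar z},\qquad |k|\le1\ \text{ on }\Cm .
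\]
Consequently $V(z)=(I-\bar af(B))(f(B)-a)^{-1}k(B)$. The two forms of von Neumann's inequality give
\[
\|V(z)\|\le\max_{|\mu|\le W}\left|\frac{1-\bar a\mu}{\mu-a}\right|=\frac{1-|a|W}{|a|-W}\le\frac1{|a|-W},
\]
which is (c).
\end{proof}

The last lemma passes from the energy norm to an arbitrary norm. It is a variant of the interpolation argument in \cite{Nik,Vit}. Let $H^\infty$ be the space of bounded analytic functions on the open left half-plane. We use the following consequence of the functional model \cite{SF} and Sarason's theorem \cite{Sar}. If an $m\times m$ matrix $B_0$ has its eigenvalues $z_j$ in the open left half-plane, and $B_0+B_0^*\le0$ has rank one, then
\begin{equation}\label{eq:sarason}
\|f(B_0)\|=\min_{k\in H^\infty}\|f-\Theta k\|_\infty=\operatorname{dist}_{L^\infty(i\R)}(f/\Theta,\,H^\infty).
\end{equation}
For the minimizer, $f-\Theta k=\|f(B_0)\|\,b$, where $b$ is a Blaschke product of degree at most $m-1$.

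\begin{lemma}\label{lem:comp}
Assume \ref{B1}, and let $B_0$ be given by \eqref{eq:model}. Then $\|f(B)\|\le\pi mM\,\|f(B_0)\|_2$.
\end{lemma}

\begin{proof}
We may assume that $\Re z_j<0$ for all $j$. Otherwise, keeping $f$ fixed, replace $B$ by $B-\eta$ if $N=\infty$, or $Q$ by $(1-\eta)Q$ if $N<\infty$, and let $\eta\downarrow0$. By the Cayley--Hamilton theorem $\Theta(B)=0$, so $f(B)=\|f(B_0)\|_2\,b(B)$. It remains to show that $\|b(B)\|\le\pi mM$.

If $N<\infty$, write $b(z)=\sum_{k\ge0}b_k\zeta(z)^k$. This is a Blaschke product in the variable $\zeta$, and the mean modulus of its derivative on the unit circle equals $\deg b$. Hardy's inequality \cite{Dur} bounds $\sum_{k\ge1}|b_k|$ by $\pi$ times that mean. Since $\zeta(B)=e^{-\sigma\theta}Q$, we obtain
\[
\|b(B)\|\le M\big(1+\pi(m-1)\big)\le\pi mM .
\]

If $N=\infty$, write $b(z)=b(\infty)+\int_0^\infty\tilde b(s)e^{sz}\,ds$. The half-plane form of Hardy's inequality \cite{HT} gives
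\[
\int_0^\infty|\tilde b(s)|\,ds\le\frac12\int_\R|b'(iy)|\,dy=\pi\deg b .
\]
Since $\|e^{sB}\|\le M$, the same bound follows.
\end{proof}

\section{A Finite Difference Example in One Dimension}\label{sec:example}

We now determine the asymptotic iteration count for the finite difference test problem of \cite{RRA}, with exact time integration. The domain is $(-1,1)$ and the wave speed is one. There is a Neumann condition at the left end and an impedance condition at the right end.

Let $h=2/J$. In terms of the velocities $v_0,\dots,v_J$ and the slopes $p_{j+1/2}=(u_{j+1}-u_j)/h$, $0\le j<J$, the homogeneous scheme is
\begin{equation}\label{eq:fd}
\frac{dp_{j+1/2}}{dt}=\frac{v_{j+1}-v_j}h,\qquad
\frac{dv_j}{dt}=\frac{p_{j+1/2}-p_{j-1/2}}h,
\end{equation}
with ghost values $p_{-1/2}=-p_{1/2}$ and $p_{J+1/2}=-p_{J-1/2}-2v_J$. These variables omit only the constant mode of $u$, on which $\Sw=-1/2$. We use the energy norm $\|w\|^2=h\sum|p_{j+1/2}|^2+h\sum'|v_j|^2$.

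Let $\varphi$ be the standard normal density. Define
\[
(H_sk)(t)=\int_0^\infty\varphi(t+t'+s)\,k(t')\,dt',\qquad \Psi(s)=\|H_s\|_{L^2(0,\infty)\to L^2(0,\infty)} .
\]
By Lemma~\ref{lem:hankel} in \ref{app}, $\Psi$ is continuous and decreases strictly from $1$ to $0$.

\begin{theorem}\label{thm:cutoff}
Consider \eqref{eq:fd} with $N=\infty$, as $\omega\to\infty$ and $\omega h\to0$. Put $n_\star=\frac{4\omega}{\pi}(1-\omega^2h^2/4)^{-1/2}$. If $\pi(n-n_\star)/\sqrt{8\alpha\omega}\to s\in\R$, then $\|\Sw^n\|\to\Psi(s)$. Consequently, for each fixed $\tau\in(0,1)$,
\begin{equation}\label{eq:cutoff}
\Nit(\tau)=n_\star+\frac{\sqrt{8\alpha\omega}}{\pi}\,\Psi^{-1}(\tau)+o(\sqrt\omega).
\end{equation}
\end{theorem}

Under the mesh rule $h^2\omega^3=\mathrm{const.}$ of \cite{RRA}, we have $n_\star=4\omega/\pi+O(1)$. The worst case count is thus asymptotically linear in $\omega$, although the growth measured in \cite{RRA} for $10\pi\le\omega\le30\pi$ is slower. The leading term is the round trip time $4$ divided by half a period, and it does not depend on $\tau$. For Markov chains such an abrupt transition is called a cutoff \cite{Dia}.

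The theorem also shows that the prefactor in Theorem~\ref{thm:main} is essential. For $n=\lceil2\omega\rceil$ we get $\rho^n\le\|\Sw^n\|\to0$, and hence $\omega\varepsilon\to\infty$. The term $|\log\tau|/\varepsilon$ is therefore $o(\omega)$, so the eigenvalue gap accounts for a vanishing fraction of the iterations.

\begin{proof}
\emph{Reduction to a scalar function.} Summation by parts gives $\Re\langle Aw,w\rangle=-|v_J|^2$. Hence $A+A^*=-2e_Je_J^*$, where $e_J^*w=v_J$. The only non-zero entry of $e_J$ is $2/h$, in the position of $v_J$.

An eigenvector with an imaginary eigenvalue would have $v_J=0$. The equations \eqref{eq:fd}, read from right to left, would then force it to vanish. So all eigenvalues have negative real part, and \eqref{eq:sarason} applies to $B=A/\omega$:
\begin{equation}\label{eq:dist}
\|\Sw^n\|=\operatorname{dist}(f_n,H^\infty),\qquad f_n(y)=\beta(iy)^n/\Theta(iy).
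\end{equation}
Since $z+B^*=z-B-2e_Je_J^*/\omega$, the determinant formula for rank one updates gives
\[
\frac1{\Theta(z)}=\frac{\det(z+B^*)}{\det(z-B)}=1-2e_J^*(\omega z-A)^{-1}e_J .
\]

Let $|y|\le2$, and put $\xi=\frac2h\arcsin(\omega hy/2)$ and $c_\xi=\cos(\xi h/2)$. Substitution shows that $(i\omega y-A)w=e_J$ is solved by
\[
v_j=\frac{\cos(\xi jh)}{\cos2\xi+ic_\xi\sin2\xi},\qquad
p_{j+1/2}=\frac{i\sin(\xi(j+\frac12)h)}{\cos2\xi+ic_\xi\sin2\xi}.
\]
Therefore
\begin{equation}\label{eq:theta}
\frac1{\Theta(iy)}=-\frac{\cos2\xi-ic_\xi\sin2\xi}{\cos2\xi+ic_\xi\sin2\xi}=-e^{-4i\xi}+O(\omega^2h^2).
\end{equation}

\emph{The limit of $f_n$.} Put $L=\sqrt{2\pi\alpha n}$, so that $L/\sqrt{8\alpha\omega}\to1$, and write $y=1+x/L$. From the proof of Lemma~\ref{lem:filter}, $\beta(iy)=e^{i\pi(y-1)}g(y)$ with $g(y)=1-\pi\alpha(y-1)^2+O(|y-1|^3)$. Uniformly for bounded $x$, this gives
\[
\beta(iy)^n=e^{i\pi nx/L-x^2/2}+o(1),\qquad
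4\xi(y)=4\xi(1)+\frac{\pi n_\star x}{L}+O(\omega^2h^2).
\]
The second formula uses $\xi''=O(\omega^3h^2)$. Together with \eqref{eq:theta} we obtain
\[
f_n(y)=\mu\,\Gamma(x)+o(1),\qquad \Gamma(x)=e^{isx-x^2/2},\qquad \mu=-e^{-4i\xi(1)} .
\]
This holds uniformly for all $y\ge0$. Indeed, $|\Theta|=1$ on the axis, and Lemma~\ref{lem:filter} gives $|f_n(y)|\le\exp(-cn\min\{1,\alpha(y-1)^2\})$, which is small when $|x|$ is large. Since $A$ is real, $f_n(-y)=\overline{f_n(y)}$. Hence, uniformly on $\R$,
\begin{equation}\label{eq:bumps}
f_n(y)=\mu\,\Gamma(Ly-L)+\bar\mu\,\Gamma(Ly+L)+o(1).
\end{equation}

\emph{The limit of the distance.} The distance in \eqref{eq:dist} is invariant under dilation of $y$. By Nehari's theorem \cite{Pel}, for $k\in L^1(\R)$ the distance from $\int k(t)e^{ity}dt$ to $H^\infty$ is the norm of the operator on $L^2(0,\infty)$ with kernel $k(-t-t')$. Now $\Gamma(x)=\int\varphi(t-s)e^{itx}dt$. Writing $E$ for multiplication by $e^{iLt}$, we deduce from \eqref{eq:bumps} that
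\[
\|\Sw^n\|=\|\mu EH_sE+\bar\mu E^*H_sE^*\|+o(1).
\]
The right side tends to $\Psi(s)$ by Lemma~\ref{lem:hankel}. Finally, $\|\Sw\|\le1$ by von Neumann's inequality, so $\|\Sw^n\|$ is non-increasing in $n$. Since $\Psi$ is continuous and strictly decreasing, \eqref{eq:cutoff} follows.
\end{proof}

\section{Conclusions}

Under \ref{B1} and \ref{B2}, the error of the semi-discrete or fully discrete WaveHoltz iteration is controlled in any norm by the eigenvalues, the stability constant and the matrix size. For energy stable schemes the matrix size disappears, and the iteration count of a slowly converging iteration is known within a factor close to two at small tolerances. In the one dimensional example its first two asymptotic terms are explicit.

Three questions are not settled here. We do not know whether the factor $m$ in \eqref{eq:any} is optimal. We have not computed the constant $\delta$. We have also not estimated $K$ or $\KK$ in terms of $\omega$ for particular discretizations in several dimensions, where $q$ is large and $\KK$ may be much larger than $K$.

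\appendix
\section{The Gaussian Hankel Operator}\label{app}

\begin{lemma}\label{lem:hankel}
The function $\Psi$ is continuous and strictly decreasing, with $\Psi(-\infty)=1$ and $\Psi(\infty)=0$. If $E$ is multiplication by $e^{iLt}$, then
\[
\|\mu EH_sE+\bar\mu E^*H_sE^*\|\to\Psi(s)\qquad\text{as }L\to\infty,
\]
uniformly for $|\mu|=1$.
\end{lemma}

\begin{proof}
Young's inequality gives $\Psi(s)\le\int_s^\infty\varphi$ and $|\Psi(s)-\Psi(s')|\le\|\varphi(\cdot+s)-\varphi(\cdot+s')\|_{L^1}$. After a translation, $H_s$ is the compression to $L^2(s/2,\infty)$ of the operator with kernel $\varphi(t+t')$ on $L^2(\R)$. That operator has norm one, so $\Psi(-\infty)=1$.

Each compression is Hilbert--Schmidt and has a symmetric, strictly positive kernel. Its norm is thus the maximum of its quadratic form over non-negative unit vectors. A maximizer is an eigenfunction and is therefore strictly positive. For $s'>s$, a maximizer for $s'$, extended by zero, is then not a maximizer for $s$. Hence $\Psi(s')<\Psi(s)$.

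Put $X_1=\mu EH_sE$ and $X_2=\bar\mu E^*H_sE^*$. By the Riemann--Lebesgue lemma $E^{\pm2}\to0$ weakly. As $H_s$ is compact, $\|H_sE^{\pm2}H_s\|\to0$, and so $X_1^*X_2$ and $X_1X_2^*$ tend to zero in norm. The non-negative operators $Z_j=X_j^*X_j$ have norm $\Psi(s)^2$ and satisfy
\[
\|X_1+X_2\|^2=\|Z_1+Z_2\|+o(1),\qquad \|Z_1Z_2\|\to0 .
\]
For each fixed integer $k\ge1$ it follows that
\[
\Psi(s)^{2k}\le\|Z_1+Z_2\|^k=\|Z_1^k+Z_2^k\|+o(1)\le2\Psi(s)^{2k}+o(1).
\]
Take $k$th roots, and let first $L\to\infty$ and then $k\to\infty$.
\end{proof}

\end{document}
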